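# A Short Proof of the Cubic Convergence of the Grassmann–Rayleigh Quotient Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Grassmann–Rayleigh quotient iteration converges locally and cubically to an invariant subspace of a real symmetric matrix $A$, provided that the subspace shares no eigenvalue with its orthogonal complement. We prove this theorem of Absil, Mahony, Sepulchre, and Van Dooren by clearing denominators with the minimal polynomial of $A$. The proof uses no perturbation theory for eigenvalues, Ritz vectors, or Sylvester equations, and it treats simple and repeated eigenvalues alike. It also covers singular steps, interpreted as limits of steps with perturbed shifts, and leads to the exact cubic term of the error.

**Key words.** Rayleigh quotient iteration, invariant subspace, Grassmann manifold, minimal polynomial

**AMS subject classification.** 65F15

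## 1. Introduction

The Rayleigh quotient iteration (RQI) refines an approximate eigenvector of a real symmetric $n\times n$ matrix $A$ at a cubic rate [5]. Smit [6] and Absil, Mahony, Sepulchre, and Van Dooren [1] extended it to $p$-dimensional subspaces, $1\le p<n$. Following [1], we call the extension the Grassmann–Rayleigh quotient iteration (GRQI) and write $\lfloor Y\rfloor$ for the column space of $Y$.

**ALGORITHM 1.1 (GRQI).** *One step maps a $p$-dimensional subspace $\mathcal Y\subset\mathbb R^n$ to $\mathcal Y_+$ as follows.*

1. *Choose $Y\in\mathbb R^{n\times p}$ with $\lfloor Y\rfloor=\mathcal Y$, and form $R=(Y^TY)^{-1}Y^TAY$.*
2. *Set $\mathcal Y_+=\lfloor Z\rfloor$, where*

$$AZ-ZR=Y. \tag{1.1}$$

Equation (1.1) has exactly one solution unless $A$ and $R$ share an eigenvalue, in which case we call the step *singular*. Such steps are handled in [1] by a small perturbation. To have a definite map, we replace $R$ by $R+tI$ at a singular step and take for $\mathcal Y_+$ the limit of the resulting subspaces as $t\to0$. We prove that this limit exists near the target subspace, and we treat finite perturbations in Remark 4.3. A change of basis turns $(Y,R,Z)$ into $(YM,M^{-1}RM,ZM)$, so $\mathcal Y_+$ depends only on $\mathcal Y$.

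The main theorem of [1, Theorem 5.1] asserts local cubic convergence to every invariant subspace whose spectrum is disjoint from that of its orthogonal complement. The difficulty is that $Z$ blows up near this subspace, possibly at different rates in different directions. Two ways around it are known to us. The proof in [1] estimates the inverse of the large block of $Z$ by block elimination. The proof in [6], which was generalized by Absil and Van Dooren [2], follows the individual Ritz vectors and appeals to the convergence theorem for a single vector.

Here we remove the blow-up before estimating anything. If $m$ is the minimal polynomial of $A$, then $Z\,m(R)$ is a polynomial in the entries of $Y$ and $R$, and the theorem can be read from its rows.

Multiplying a Sylvester equation by an annihilating polynomial is an old device; see Jameson [4]. For $p=1$ it is akin to replacing the inverse of the shifted matrix by its adjugate, a known way of making the RQI a smooth map (compare the calculus approach of Hüper [3]). The coordinates and the quadratic accuracy of $R$ are taken from [1]. Our contribution is the observation that the minimal polynomial produces a basis of $\mathcal Y_+$ which keeps full rank at the target and displays the cubic rate directly.

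Section 2 fixes coordinates. Section 3 proves the theorem and then computes the error constant. Section 4 adds information on singular steps, section 5 compares the proof with its predecessors, and section 6 concludes.

## 2. Local Coordinates

Let $\mathcal V$ be a $p$-dimensional invariant subspace of $A$. Algorithm 1.1 commutes with orthogonal changes of coordinates, so we may assume that

$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)=\begin{pmatrix}\Lambda_1&0\\0&\Lambda_2\end{pmatrix},\qquad \mathcal V=\left\lfloor\begin{pmatrix}I_p\\0\end{pmatrix}\right\rfloor,$$

where $\Lambda_1$ is $p\times p$. Every $p$-dimensional subspace $\mathcal Y$ near $\mathcal V$ has a unique basis of the form

$$Y=\begin{pmatrix}I_p\\K\end{pmatrix}.$$

The angle between a vector $Yu\neq0$ and $\mathcal V$ has tangent $\|Ku\|/\|u\|$. Hence the largest canonical angle $\theta(\mathcal Y,\mathcal V)$ satisfies

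$$\varepsilon:=\|K\|=\tan\theta(\mathcal Y,\mathcal V),$$

where $\|\cdot\|$ is the spectral norm. All $O(\cdot)$ estimates below hold for sufficiently small $\varepsilon$, with constants depending only on $A$ and $\mathcal V$.

In this basis $R=(I+K^TK)^{-1}(\Lambda_1+K^T\Lambda_2K)$, and therefore

$$R-\Lambda_1=(I+K^TK)^{-1}K^T(\Lambda_2K-K\Lambda_1)=O(\varepsilon^2). \tag{2.1}$$

## 3. Convergence of the GRQI

### 3.1. Cubic Local Convergence

**THEOREM 3.1.** *Let $A$ be real symmetric, and let $\mathcal V$ be a $p$-dimensional invariant subspace such that $A|_{\mathcal V}$ and $A|_{\mathcal V^\perp}$ have disjoint spectra. There are $c,\delta>0$ such that, whenever $\tan\theta(\mathcal Y,\mathcal V)\le\delta$, Algorithm 1.1 (with singular steps taken as limits) produces a $p$-dimensional subspace $\mathcal Y_+$ satisfying*

$$\tan\theta(\mathcal Y_+,\mathcal V)\le c\,\tan^3\theta(\mathcal Y,\mathcal V). \tag{3.1}$$

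*The iterates started from any such $\mathcal Y$ are all defined and converge cubically to $\mathcal V$.*

*Proof.* Let $m(s)$ be the product of the factors $s-\lambda$ over the *distinct* eigenvalues $\lambda$ of $A$, and let $m_i(s)=m(s)/(s-\lambda_i)$. The polynomial $m_i$ vanishes at every eigenvalue different from $\lambda_i$, while $m_i(\lambda_i)=m'(\lambda_i)\ne0$.

Write $y_i$ and $z_i$ for the $i$th rows of $Y$ and $Z$. Equation (1.1) says that $z_i(\lambda_iI-R)=y_i$. Multiplying on the right by $m_i(R)$ gives

$$-Z\,m(R)=F,\qquad\text{where row $i$ of $F$ is }\ y_i\,m_i(R). \tag{3.2}$$

Since $m_i$ is a polynomial, (2.1) implies $m_i(R)=m_i(\Lambda_1)+O(\varepsilon^2)$. There are two kinds of rows.

- If $i\le p$, then $y_i=e_i^T$ and $e_i^Tm_i(\Lambda_1)=m'(\lambda_i)e_i^T$.
- If $i>p$, then $\|y_i\|\le\varepsilon$, and $m_i(\Lambda_1)=0$ because $\lambda_i$ is not an eigenvalue of $\Lambda_1$.

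Consequently,

$$F=\begin{pmatrix}F_1\\F_2\end{pmatrix}=\begin{pmatrix}m'(\Lambda_1)+O(\varepsilon^2)\\O(\varepsilon^3)\end{pmatrix}. \tag{3.3}$$

The fixed matrix $m'(\Lambda_1)$ is invertible, so for small $\varepsilon$ the inverse of $F_1$ exists and is bounded. In particular $F$ has rank $p$, and (3.2) forces $\lfloor Z\rfloor=\lfloor F\rfloor$. The coordinate matrix of $\mathcal Y_+$ is thus

$$K_+=F_2F_1^{-1}=O(\varepsilon^3), \tag{3.4}$$

which is (3.1).

At a singular step, $F$ is still defined by its rows and still satisfies (3.3). For small $t\neq0$, the shift $R+tI$ shares no eigenvalue with $A$, and (3.2) becomes $-Z_t\,m(R+tI)=F(t)$, where $F(t)\to F$ as $t\to0$. Since $F$ has rank $p$, we have $\lfloor Z_t\rfloor=\lfloor F(t)\rfloor\to\lfloor F\rfloor$. So (3.4) holds here too.

Finally, decrease $\delta$ until $c\delta^2\le\frac12$. Each step then at least halves $\varepsilon$, so (3.1) applies to all the iterates and they converge to $\mathcal V$. ∎

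The proof of the theorem is complete; nothing below is needed for it. The radius $\delta$ obtained here depends on the spacing of the distinct eigenvalues inside $\mathcal V$, as does the radius in [1]. See [1, Example 5.5] for the effect of that spacing.

### 3.2. The Error Constant

The proof in [1] also yields an explicit asymptotic constant. We recover it, in a sharper form, by keeping one more term of $F_2$. Put

$$\gamma=\min_{j\le p<i}|\lambda_i-\lambda_j|,\qquad \Delta=\max_{j\le p<i}|\lambda_i-\lambda_j|,\qquad G=K^T(\Lambda_2K-K\Lambda_1).$$

Let $G_0$ be obtained from $G$ by setting to zero each entry $(j,l)$ with $\lambda_j\ne\lambda_l$. Let $L$ be the matrix with rows $y_i(\lambda_iI-\Lambda_1)^{-1}$, $i>p$.

**PROPOSITION 3.2.** *Under the assumptions of Theorem 3.1, $K_+=-LG_0+O(\varepsilon^5)$. In particular,*

$$\|K_+\|\le\sqrt p\,\frac{\Delta}{\gamma}\,\|K\|^3+O(\|K\|^5). \tag{3.5}$$

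*Proof.* By (2.1), $R-\Lambda_1=G+O(\varepsilon^4)$. For $j\le p$, it follows that

$$e_j^Tm(R)=e_j^T(R-\Lambda_1)\,m_j(R)=e_j^TG\,m_j(\Lambda_1)+O(\varepsilon^4).$$

The $l$th diagonal entry of $m_j(\Lambda_1)$ is $m'(\lambda_l)$ if $\lambda_l=\lambda_j$, and zero otherwise. Hence

$$m(R)=G_0\,m'(\Lambda_1)+O(\varepsilon^4).$$

For $i>p$ and small $\varepsilon$, the matrix $\lambda_iI-R$ has the inverse $(\lambda_iI-\Lambda_1)^{-1}+O(\varepsilon^2)$, and row $i$ of $F$ equals $-y_i(\lambda_iI-R)^{-1}m(R)$. Thus

$$F_2=-\bigl(L+O(\varepsilon^3)\bigr)m(R)=-LG_0\,m'(\Lambda_1)+O(\varepsilon^5).$$

Multiplying by $F_1^{-1}=m'(\Lambda_1)^{-1}+O(\varepsilon^2)$ gives the expansion of $K_+$.

Each entry of $L$ is the corresponding entry of $K$ divided by a number of modulus at least $\gamma$. In terms of the Frobenius norm,

$$\|L\|\le\|L\|_{\mathrm F}\le\|K\|_{\mathrm F}/\gamma\le\sqrt p\,\varepsilon/\gamma.$$

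After equal eigenvalues are grouped together, $G_0$ is block diagonal. Its block for an eigenvalue $\mu$ of $\Lambda_1$ is $K_\mu^T(\Lambda_2-\mu I)K_\mu$, where $K_\mu$ consists of the columns $j$ of $K$ with $\lambda_j=\mu$. So $\|G_0\|\le\Delta\varepsilon^2$, and (3.5) follows. ∎

Since $\Delta\le\|\Lambda_1\|+\|\Lambda_2\|$, inequality (3.5) implies the estimate [1, (5.19)].

## 4. Singular Steps

Some rule for singular steps is necessary if Theorem 3.1 is to hold under its stated assumptions, because such steps need not be rare.

**EXAMPLE 4.1.** Take $A=\operatorname{diag}(1,1,2)$ and $\mathcal V=\ker(A-I)$, so that $p=2$. Every plane $\lfloor Y\rfloor$ contains a nonzero vector $x=Yw$ of $\mathcal V$, and then $Rw=w$. Equation (1.1) would give $(A-I)Zw=x$, which is impossible because $x$ is orthogonal to the range of $A-I$. Thus (1.1) has no solution for any $Y$, and perturbing the iterate cannot help. On the other hand,

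$$F_1=R-2I=-(I+K^TK)^{-1},\qquad F_2=K(R-I)=KK^TK(I+K^TK)^{-1},$$

so the limiting step is $K_+=-\|K\|^2K$.

In general, the limiting step has a simple description. It makes precise the suggestion in [1, section 6.2] of passing to the kernel of the shifted matrix.

**PROPOSITION 4.2.** *Under the assumptions of Theorem 3.1, the map $K\mapsto K_+$ is real analytic near $0$, singular steps included. For $\mathcal Y$ near $\mathcal V$, the subspace $\mathcal Y_+$ is obtained from a basis of Ritz vectors of $\mathcal Y$ as follows. A Ritz vector $x$ with Ritz value $\rho$ is replaced by $(A-\rho I)^{-1}x$ if $A-\rho I$ is invertible, and by its orthogonal projection onto $\ker(A-\rho I)$ otherwise.*

*Proof.* Analyticity follows from (3.4), since $F$ is analytic in $K$ and $F_1$ is invertible. Write $x=Yw$ with $Rw=\rho w$. The $i$th entry of $Fw$ is $m_i(\rho)x_i$. If $\rho$ is not an eigenvalue of $A$, this gives $Fw=-m(\rho)(A-\rho I)^{-1}x$. Otherwise $Fw$ is $m'(\rho)$ times the stated projection. In each case the scalar factor is nonzero. The vectors $w$ form a basis of $\mathbb R^p$, so the vectors $Fw$ span $\mathcal Y_+$. ∎

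**REMARK 4.3.** The two perturbations proposed in [1] also preserve the cubic rate when they are small in the following sense.

The first moves the iterate [1, Remark 5.4]. Replacing $K$ by a nonsingular iterate $K'$ with $\|K'\|\le2\|K\|\le\delta$, if one exists, changes $c$ to at most $8c$.

The second moves the Ritz values [1, Algorithm 6.1]. It replaces $R$ by $R+MDM^{-1}$, where $D$ is diagonal and the columns of $YM$ are orthonormal Ritz vectors. From $MM^T=(I+K^TK)^{-1}$ we get $\|M\|\,\|M^{-1}\|\le\sqrt{1+\varepsilon^2}$. If $D=O(\varepsilon^2)$, the new shift is therefore $\Lambda_1+O(\varepsilon^2)$, and this is the only property of $R$ used in the proof of Theorem 3.1.

## 5. Comparison with Other Proofs

The proof in [1, section 5.1] splits $Z$ into blocks $Z_1$ and $Z_2$ and establishes two estimates by different methods. The bound $Z_2=O(\varepsilon)$ rests on Stewart's perturbation theory for the separation of matrices [7]. The bound $Z_1^{-1}=O(\varepsilon^2)$ requires a lemma on a nearly singular Sylvester equation, proved by partitioning according to the distinct eigenvalues and forming a Schur complement for each. Singular steps lie outside that lemma. Identity (3.2) replaces both estimates, and the only matrix that must then be inverted is close to a fixed invertible diagonal matrix.

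For the Ritz vector proof we rely on [2, section 5], which presents its analysis as a two-sided generalization of Smit's. Even for symmetric $A$, this route has four stages:

1. Diagonalize $R$.
2. Bound the angles between Ritz vectors and eigenvectors.
3. Apply the cubic convergence theorem for a single vector.
4. Pass from the $p$ resulting vectors to their span.

The bound used in the second stage [2, Lemma 5.1] has a separation between Ritz values in its denominator, so repeated eigenvalues call for extra care. The proof of Theorem 3.1 needs none of these stages. It never mentions an eigenvector of $R$, and it proves the single-vector theorem as the case $p=1$.

The choice of polynomial matters. The characteristic polynomial $\chi$, which underlies both Jameson's formula [4] and the adjugate, also clears the denominators. However, it puts $\chi'(\Lambda_1)$ in (3.3), and this matrix is singular whenever $\Lambda_1$ has a repeated eigenvalue. The minimal polynomial has simple roots, which is why multiplicities play no role in the proof.

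## 6. Conclusion

Near an invariant subspace of a symmetric matrix that shares no eigenvalue with its orthogonal complement, the next GRQI iterate is spanned by the matrix with rows $y_i\,m_i(R)$. In each row outside the target subspace, the first factor is $O(\varepsilon)$ and the second is $O(\varepsilon^2)$, while the remaining rows form a block with bounded inverse. This gives the cubic rate. The formula involves the unknown eigenvalues of $A$, so it serves for analysis only and does not change how the iteration is computed.

## References

[1] P.-A. Absil, R. Mahony, R. Sepulchre, and P. Van Dooren, *A Grassmann–Rayleigh quotient iteration for computing invariant subspaces*, SIAM Rev., 44 (2002), pp. 57–73.

[2] P.-A. Absil and P. Van Dooren, *Two-sided Grassmann–Rayleigh quotient iteration*, Numer. Math., 114 (2010), pp. 549–571. Our numbering and comments refer to the preprint arXiv:0803.4179.

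[3] K. Hüper, *A Calculus Approach to Matrix Eigenvalue Algorithms*, Habilitationsschrift, Universität Würzburg, 2002.

[4] A. Jameson, *Solution of the equation $AX+XB=C$ by inversion of an $M\times M$ or $N\times N$ matrix*, SIAM J. Appl. Math., 16 (1968), pp. 1020–1023.

[5] B. N. Parlett, *The Symmetric Eigenvalue Problem*, Classics Appl. Math. 20, SIAM, Philadelphia, 1998.

[6] P. Smit, *Numerical Analysis of Eigenvalue Algorithms Based on Subspace Iterations*, Ph.D. thesis, Tilburg University, 1997.

[7] G. W. Stewart, *Error and perturbation bounds for subspaces associated with certain eigenvalue problems*, SIAM Rev., 15 (1973), pp. 727–764.
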